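# Weak Subsumption Constraints with Local Sharing: An Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Niehren avoid the undecidability of semi-unification by means of a weak instance relation, under which $f(a\,b)$ is an instance of $f(x\,x)$. We ask how much of the lost sharing can be restored. We consider the instance relations that preserve an equality between two subtrees depending on how far the two lie below their nearest common ancestor. If equalities between siblings are preserved, satisfiability is decidable in polynomial space over finite, rational and arbitrary trees. In the last two domains it is PSPACE-complete, given a binary symbol and two constants. If sharing of any other kind is preserved, satisfiability is undecidable in all three domains, provided that the signature has two symbols, one of arity at least 28. The reduction also gives a short proof that semi-unification over finite terms is undecidable, without Hooper's construction.

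## 1 Introduction

We study how far the instance relation behind weak subsumption constraints can be strengthened. These constraints were introduced for type diagnosis by Müller and Niehren [11]. They consist of equations between trees and inclusions $x\subseteq y$, which require $x$ to be an instance of $y$. With the usual, *strong* notion of instance, satisfiability is the undecidable semi-unification problem [4, 8]. Müller and Niehren let every occurrence of a variable be instantiated independently, and obtain a decision procedure.

Between these extremes one may insist that equal subtrees remain equal whenever they are closely related. Say that two nodes, neither above the other, have *kinship* $(i,j)$ if they lie $i$ and $j$ steps below their nearest common ancestor, where $i\ge j\ge1$. Siblings have kinship $(1,1)$. Every set $K$ of kinships defines an instance relation that preserves the equalities of these kinships. The empty set gives weak instances and the full set gives strong ones.

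We classify all these relations for signatures with at least two symbols, one of them of arity at least 28. The classification is the same over finite, rational and arbitrary trees:

> Satisfiability is decidable if and only if $K=\emptyset$ or $K=\{(1,1)\}$.

The algorithm for siblings works over every signature and needs polynomial space. Over rational and arbitrary trees we prove a matching lower bound, using a binary symbol and two constants.

The undecidability result reaches beyond this family. For the signatures above, take any transitive relation between strong and weak instance that passes to subtrees. If it gives the terms of depth at most two their usual instances, then its satisfiability problem is undecidable. The sibling relation shows that depth one is attainable.

**Type Diagnosis.** A procedure that equates its two arguments has the type $\langle u\,u\rangle$. Applying it to distinct constants gives the constraint
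$$p=\langle u\,u\rangle\ \wedge\ c=\langle x\,y\rangle\ \wedge\ c\subseteq p\ \wedge\ x=a\ \wedge\ y=b .$$
This is satisfiable under weak instances, so the error goes unnoticed. It is unsatisfiable under sibling instances.

Now take the procedure in the running example of [11], whose type is $\langle u\ \mathit{cons}(x\,u)\rangle$. The two occurrences of $u$ have kinship $(2,1)$. In a language with sufficiently long tuples, preserving all sharing of this one kind already makes the constraints undecidable.

**Related Work.** Dörre [3] decided weak subsumption for feature graphs in polynomial time. Müller, Niehren and Podelski [12] later gave a cubic algorithm for ordering constraints over feature trees. Neither relation preserves sharing. Decidable cases of semi-unification, such as the uniform [7] and the acyclic one [9], keep strong instances and restrict the constraints. We leave the constraints unrestricted. Our algorithm works with sets of variables, an idea taken from the intersection variables of [11] and Dörre's use of automata.

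A similar boundary is known for a different problem. Emptiness of tree automata is decidable with equality tests between siblings [1], and undecidable with tests between cousins by a result of Tommasi (see [2]).

The closest lower bound is that of Dörre and Rounds [4], from whom we take the idea of reading word equations as equations between paths. For rational or arbitrary trees, their argument can be adapted to kinship $(2,1)$, and we claim no novelty for that special case. Their method needs cyclic structures, however. Over finite trees, undecidability for strong instances is due to Kfoury, Tiuryn and Urzyczyn [8]. Their proof and Dudenhefner's mechanized one [5] both rest on Hooper's construction [6]. Our reduction is direct, and uses only equalities of one prescribed kinship. Moving a letter across a word by commutation rules is a classical device from semigroup theory (see [13]).

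**Plan of the Paper.** Section 2 defines the instance relations. Section 3 shows why pairwise consistency tests fail for siblings. Section 4 gives the algorithm and its complexity. Section 5 treats all other kinships, and Section 6 lists what remains open.

## 2 Constraints and Semantics

We assume a ranked signature $\Sigma$ and an infinite supply of *holes*. *Trees* are finite or infinite terms over $\Sigma$ and the holes. A tree is *ground* if it has no holes, and *rational* if it has finitely many distinct subtrees. The three *domains* we consider are the finite trees, the rational trees, and all trees.

*Positions* are words of argument indices, and $t|p$ is the subtree of $t$ at position $p$. The *depth* of a position is its length. The depth of a finite tree is the greatest depth of its positions.

A tree $s$ is a *strong instance* of $t$ if $s=\sigma(t)$ for a substitution $\sigma$ of trees for holes. It is a *weak instance* of $t$ if every position that carries a function symbol in $t$ carries the same symbol in $s$. In that case all positions of $t$ are positions of $s$. A ground tree is its own only weak instance.

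Let $p$ and $q$ be nonempty words with different first indices and $|p|\ge|q|$. Positions $rp$ and $rq$ then have *kinship* $(|p|,|q|)$ and *distance* $|p|+|q|$.

**Definition 2.1 ($K$-Instance).** Let $K$ be a set of kinships. We write $s\subseteq_K t$ if $s$ is a weak instance of $t$ and
$$t|p=t|q\quad\text{implies}\quad s|p=s|q$$
for all positions $p,q$ of $t$ whose kinship is in $K$. For $K=\{(1,1)\}$ we call $s$ a *sibling instance* of $t$.

A relation $R$ contained in the weak instance relation is *hereditary* if $s\mathrel R t$ implies $s|p\mathrel R t|p$ for all positions $p$ of $t$. It is *exact on $t$* if $s\mathrel R t$ holds just for the strong instances $s$ of $t$.

**Proposition 2.2.** *Every $\subseteq_K$ is a hereditary preorder containing the strong instance relation. It is the weak instance relation if $K$ is empty, and the strong one if $K$ contains all kinships. The sibling relation is exact on trees of depth at most one.*

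*Proof.* Substitutions preserve symbols and equalities of subtrees. Kinship is unchanged by adding a common prefix. Transitivity and the case $K=\emptyset$ are immediate. For the rest, a weak instance of $t$ is strong exactly if it has equal subtrees at any two occurrences of the same hole of $t$. Two such occurrences always have a kinship, and in a tree of depth one they are siblings. ∎

*Constraints* are those of [11]:
$$\phi,\psi\ ::=\ x=y\ \mid\ x=f(\bar y)\ \mid\ x\subseteq y\ \mid\ \phi\wedge\psi .$$
For a relation $R$ on trees, an *$R$-solution* of $\phi$ is an assignment $\theta$ of trees to variables that satisfies the equations and has $\theta(x)\mathrel R\theta(y)$ for each $x\subseteq y$ in $\phi$. We speak of $K$-solutions, sibling solutions and strong solutions accordingly. Nested terms in constraints abbreviate flat equations with fresh variables.

## 3 An Incomplete Test

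A family of trees has a common weak instance as soon as any two of its members have one, since the trees can then be laid over each other. One might therefore try to handle siblings by propagating equalities and testing pairs of bounds for a clash. No test on a bounded number of bounds suffices.

Let $f$ be binary, let $a\neq b$ be constants, and let $n\ge1$. We define finite trees $e_0,\dots,e_n$.

* The tree $e_0$ has $a$ at position $1^n$ and $b$ at position $2^n$.
* For $1\le k\le n$, the tree $e_k$ has the subtree $f(h_k\,h_k)$ at position $2^{k-1}$, where $h_k$ is a hole.

In each tree, the proper prefixes of the named positions carry $f$, and all remaining leaves are fresh holes.

**Lemma 3.1.** *The trees $e_0,\dots,e_n$ have no common sibling instance. For each $k$, the trees $e_l$ with $l\ne k$ have a common ground strong instance $g_k$.*

*Proof.* A common sibling instance $s$ satisfies $s|2^{k-1}1=s|2^k$ for $1\le k\le n$. Hence
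$$a=s|1^n=s|2\,1^{n-1}=\dots=s|2^n=b,$$
which is false.

For $g_k$ take the complete binary tree of depth $n$. In $g_0$ all leaves are $a$. For $k\ge1$, a leaf of $g_k$ is $a$ if the $k$-th index of its position is 1, and $b$ otherwise. ∎

## 4 Algorithm

In this section, solutions are sibling solutions. The algorithm is given in Figure 1, and its notation is explained below. **A rule is used only if no earlier rule applies.**

| Rule | From | To | Condition |
|---|---|---|---|
| (Elim) | $x=y\wedge\phi$ | $\phi[y/x]$ | |
| (Decom) | $x=f(\bar u)\wedge\phi$ | $\bar u=\bar v\wedge\phi$ | $x=f(\bar v)$ in $\phi$ |
| (Clash1) | $\phi$ | $\bot$ | $x=f(\bar u)$ and $x=g(\bar v)$ in $\phi$, $f\ne g$ |
| (Clash2) | $\phi$ | $\bot$ | some reachable state has two symbols |
| (Share) | $\phi$ | $\phi[x_l/x_k]$ | $x=f(\bar x)$ in $\phi$, $k\sim_{\uparrow x}l$, $x_k$ and $x_l$ distinct |
| (Merge) | $\phi$ | $\phi[y/x]$ | $\gamma(x)=\gamma(y)$, $x$ and $y$ distinct |

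*Figure 1: Simplifying sibling constraints.*

The first three rules perform rational unification. When they no longer apply, each variable $x$ has at most one equation $x=f(\bar x)$. We call $x$ *bound* if it has one, and *free* otherwise.

**States.** Let $\preceq$ be the least preorder on the variables of $\phi$ such that:

* $x\preceq y$ if $x\subseteq y$ is in $\phi$;
* $x_k\preceq y_k$ for all $k$, if $x\preceq y$ and both $x=f(\bar x)$ and $y=f(\bar y)$ are in $\phi$.

For a set $X$ of variables, let ${\uparrow}X=\{y\mid x\preceq y\text{ for some }x\in X\}$, and let ${\uparrow}x={\uparrow}\{x\}$. Sets of this form are called *states*. A state $S$ *has the symbol* $f$ if $\phi$ contains an equation $y=f(\bar y)$ with $y\in S$.

Suppose that $S$ has exactly one symbol $f$. Let $\sim_S$ be the least equivalence on the argument indices of $f$ that relates $k$ and $l$ whenever $y_k$ and $y_l$ are the same variable in one of these equations. For each index $k$, put
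$$S\cdot k={\uparrow}\{\,y_l\mid y\in S,\ y=f(\bar y)\text{ in }\phi,\ l\sim_S k\,\}.$$
Other states have no successors. We extend $S\cdot p$ to words $p$, and call the states $({\uparrow}x)\cdot p$ *reachable*.

**Lemma 4.1.** *Let $\theta$ be a solution, and let $S=({\uparrow}x)\cdot p$ be defined. Then $p$ is a position of $\theta(x)$, and $\theta(x)|p$ is a sibling instance of $\theta(y)$ for all $y\in S$. If $S$ has a symbol, then it has only one, $\theta(x)$ carries it at $p$, and $k\sim_S l$ implies $\theta(x)|pk=\theta(x)|pl$.*

*Proof.* For each $p$, the last sentence follows from the preceding one and Definition 2.1. We prove the preceding one by induction on $p$.

By Proposition 2.2, $u\preceq v$ implies that $\theta(u)$ is a sibling instance of $\theta(v)$. This settles the empty word. For the step, let $y\in S$, $y=f(\bar y)$ and $l\sim_S k$. By heredity, $\theta(x)|pk=\theta(x)|pl$ is a sibling instance of $\theta(y_l)$. Transitivity extends this to all of $S\cdot k$. ∎

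**The Candidate Solution.** Suppose that none of the first four rules applies. We build a rational assignment $\gamma$, using colours to avoid accidental equalities between siblings.

Let $N\ge1$ bound the arities in $\phi$. *Colours* are the residues modulo $N$. For a free variable $x$, a reachable state $S$ and a colour $c$, define the tree
$$T_x(S,c)=\begin{cases}\text{the hole }(x,c)&\text{if $S$ has no symbol,}\\[2pt] f\big(T_x(S\cdot k,\ c+k_S)\big)_{k}&\text{if $S$ has the symbol }f.\end{cases}$$
Here $k$ runs through the argument indices of $f$, and $k_S$ is the least index that is $\sim_S$-equivalent to $k$. Equivalent indices thus receive equal subtrees.

Put $\gamma(x)=T_x({\uparrow}x,0)$ if $x$ is free, and $\gamma(x)=f(\gamma(\bar x))$ if $x=f(\bar x)$ is in $\phi$. These finitely many guarded equations define unique rational trees.

**Lemma 4.2.** *If $T_x(S,c)=T_x(S',c')$ and this tree is not ground, then $c=c'$.*

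*Proof.* We use induction on the least depth $d$ of a hole. The case $d=0$ is clear. Otherwise let $k$ be the least index whose subtree has a hole at depth $d-1$. Since equivalent indices have equal subtrees, $k_S=k=k_{S'}$. The induction hypothesis gives $c+k=c'+k$. ∎

**Lemma 4.3.** *Suppose that none of the first five rules applies.*

1. *The positions of $\gamma(x)$ are the words $p$ for which $S=({\uparrow}x)\cdot p$ is defined. At $p$, the tree carries the symbol of $S$, or a hole if $S$ has none.*
2. *If $k\sim_S l$, then $\gamma(x)|pk=\gamma(x)|pl$.*
3. *If (Merge) does not apply either, and $\gamma(x)|pk=\gamma(x)|pl$ is not ground, then $k\sim_S l$.*

*Proof.* We first show that $({\uparrow}y)\cdot k={\uparrow}y_k$ for $y=f(\bar y)$ in $\phi$. The left side contains $y_k$. Conversely, let $y\preceq z$, $z=f(\bar z)$ and $l\sim_{\uparrow y}k$. Then $y_l\preceq z_l$, and $y_l$ is the variable $y_k$ because (Share) does not apply.

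By induction on $p$, the subtree $\gamma(x)|p$ therefore has one of two forms. It is $\gamma(y)$ for a bound $y$ with $S={\uparrow}y$, or it is $T_y(S,c)$ for a free $y$ and some $c$. This gives (1).

For the first form, (2) holds because (Share) does not apply. If (Merge) does not apply, then $\gamma(y_k)=\gamma(y_l)$ forces $y_k$ and $y_l$ to be the same variable, which gives (3).

For the second form, (2) holds by construction. In (3), Lemma 4.2 gives $c+k_S=c+l_S$ modulo $N$, so $k_S=l_S$. ∎

Under the same hypothesis, Lemmas 4.1 and 4.3(1) show:
$$\theta(x)\text{ is a weak instance of }\gamma(x)\text{, for every solution }\theta.\tag{$*$}$$

The rule (Merge) is needed because inclusions can force equalities. For instance, $u\subseteq w\wedge v\subseteq w\wedge w=a$ forces $f(h\,u)=f(h\,v)$. If these two trees occur as siblings, their equality must be passed on.

**Lemma 4.4.** *Suppose that none of the first five rules applies. If $\gamma(x)=\gamma(y)$, then $\theta(x)=\theta(y)$ for every solution $\theta$.*

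*Proof.* This is trivial if $x$ and $y$ are the same variable. It follows from $(*)$ if $\gamma(x)$ is ground.

In the remaining case both variables are bound. Indeed, suppose that $x$ is free. All holes of $\gamma(x)$ have the form $(x,c)$; let $d$ be their least depth. In $\gamma(y)$, holes of this form occur only inside copies of $\gamma(x)$ rooted at positive depth. They all lie deeper than $d$, contradicting $\gamma(x)=\gamma(y)$. The same argument applies to $y$.

Thus $\phi$ contains $x=f(\bar x)$ and $y=f(\bar y)$ with $\gamma(x_k)=\gamma(y_k)$ for all $k$. An induction on $m$, for all such pairs at once, shows that $\theta(x)$ and $\theta(y)$ agree down to every depth $m$. ∎

**Theorem 4.5 (Termination).** *The rules of Figure 1 terminate and can be executed in polynomial space.*

*Proof.* No rule introduces a variable or a constructor equation. (Share) and (Merge) remove a variable. (Decom) trades a constructor equation for at most $N$ equations between variables, and (Elim) removes one of those. So there are polynomially many steps, on constraints of polynomial size.

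The preorder $\preceq$ and the successors of a state are computable in polynomial time. The trees $\gamma(x)$ are unfoldings of a graph whose nodes are the bound variables and the triples $(y,S,c)$, each of polynomial size. A reachable state with two symbols, or a position where $\gamma(x)$ and $\gamma(y)$ differ, can be found by guessing a path index by index. By Savitch's theorem, all conditions are decidable in polynomial space. ∎

**Theorem 4.6 (Correctness and Completeness).** *Let the rules transform $\phi$ into an irreducible $\psi$. The following statements are equivalent:*

1. *$\phi$ has a sibling solution.*
2. *$\phi$ has a sibling solution in rational trees.*
3. *$\psi\ne\bot$.*

*Moreover, $\phi$ has a sibling solution in finite trees if and only if $\psi\neq\bot$ and all trees $\gamma(x)$ of $\psi$ are finite.*

*Proof.* The unification rules preserve satisfiability in each domain. By Lemma 4.1, (Clash2) applies only to unsatisfiable constraints. By Lemmas 4.1 and 4.4, (Share) and (Merge) identify only variables that are equal in all solutions. In view of $(*)$, it remains to show that $\gamma$ solves an irreducible $\psi\ne\bot$.

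The equations hold by definition. Let $x\subseteq y$ be in $\psi$, so that ${\uparrow}x$ contains ${\uparrow}y$. Suppose that a reachable state $S'$ contains a state $S$ with symbol $f$. Then $f$ is the only symbol of $S'$, the equivalence $\sim_{S'}$ contains $\sim_S$, and $S'\cdot k$ contains $S\cdot k$. By induction, for each position $p$ of $\gamma(y)$ the state $S'=({\uparrow}x)\cdot p$ is defined and contains $S=({\uparrow}y)\cdot p$. By Lemma 4.3(1), $\gamma(x)$ is a weak instance of $\gamma(y)$.

Now let $\gamma(y)|pk=\gamma(y)|pl$. If this tree is ground, then $\gamma(x)$ has the same tree at both positions. Otherwise $k\sim_S l$ by Lemma 4.3(3). Hence $k\sim_{S'}l$, and $\gamma(x)|pk=\gamma(x)|pl$ by Lemma 4.3(2). ∎

If every $\sim_S$ is replaced by the identity and (Merge) is dropped, the same argument decides the known case $K=\emptyset$ in all three domains.

**Theorem 4.7 (Complexity).** *Sibling satisfiability is in PSPACE in each of the three domains. If $\Sigma$ contains a binary symbol and two constants, it is PSPACE-complete over rational and over arbitrary trees.*

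*Proof.* A tree $\gamma(x)$ is infinite exactly if a cycle is reachable from its node in the graph of Theorem 4.5. This can be tested in polynomial space, so membership follows from Theorems 4.5 and 4.6.

It is PSPACE-complete to decide whether complete deterministic automata $\mathcal A_0,\dots,\mathcal A_n$ over $\{0,1\}$ accept a common word [10]. Assume that $n\ge1$ and that the state sets are disjoint, and write $\delta$ for the transitions. Take the trees $e_k$ of Section 3 and read their holes as variables. For each state $q$ of $\mathcal A_k$, impose
$$x_q=f\big(f(u_{q0}\,u_{q1})\ v_q\big)\ \wedge\ u_{q0}\subseteq x_{\delta(q,0)}\ \wedge\ u_{q1}\subseteq x_{\delta(q,1)} .$$
Add $v_q\subseteq e_k$ if $q$ is final, and $z\subseteq x_q$ if $q$ is initial. Let $[w]$ be the position obtained from a word $w$ by $0\mapsto11$ and $1\mapsto12$.

Suppose that all automata accept $w$. In a solution $\theta$, heredity and transitivity make $\theta(z)|[w]2$ a sibling instance of every $e_k$. By Lemma 3.1 there is no solution.

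Suppose that no word is accepted by all automata. For a state $q$ of $\mathcal A_k$, assign to $x_q$ the following tree. It has $f$ at all positions $[w]$ and $[w]1$. At $[w]2$ it has a copy of $e_k$ with fresh holes if $\delta(q,w)$ is final, and a fresh hole otherwise. Give $u_{q0},u_{q1},v_q$ the corresponding subtrees, and assign each hole of $e_k$ to itself. All inclusions not involving $z$ then hold by renaming holes.

Assign to $z$ the tree with $f$ at all $[w]$ and $[w]1$ and with $g_k$ at $[w]2$, where $\mathcal A_k$ is the first automaton rejecting $w$. By Lemma 3.1, this tree is a strong instance of the tree of each initial state. So the constraint has a sibling solution, and a rational one by Theorem 4.6. ∎

## 5 Beyond Siblings

Fix a kinship $(i,j)\ne(1,1)$ and put $L=i-1\ge1$. Assume that $\Sigma$ contains a symbol $f$ of arity at least 28 and another symbol $g$.

We shall store a queue in a path of a tree. Inclusions can change the beginning of a path, and equalities of kinship $(i,j)$ will carry a new letter to its end. These equalities must hold all along the path, but imposing them everywhere would exclude finite solutions. We therefore keep a copy of them behind the end marker of the queue, and let the computation install them as far down as it needs.

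**Queue Machines.** A *queue machine* has a finite set $Q$ of states, including a start state $q_0$ and a stop state $q_h\ne q_0$. Every state other than $q_h$ is of one of two kinds.

* A *write state* appends a fixed bit to the queue and passes to a fixed state.
* A *read state* removes the first bit and passes to a state depending on that bit. It blocks if the queue is empty.

We require that no cycle consists of write states alone. The *run* starts in the configuration $(q_0,\varepsilon)$. The machine *accepts* if it reaches $q_h$ with a nonempty queue, and *rejects* if it reaches $q_h$ with an empty one.

Queue machines simulate Turing machines, by keeping the tape in the queue in a binary block code with a delimiter (cf. [14]). Our requirement is harmless, since a cycle of write states can be replaced by a looping read state. The Turing machines that halt with output 0 are recursively inseparable from those that halt with output 1. Hence *no decidable set contains all accepting queue machines and no rejecting one*.

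**Rules on Paths.** We name the argument indices of $f$ by the letters of an alphabet $\Gamma$. It contains the bits $0,1$, an end marker $\#$, a padding letter $\diamond$, and six letters $c_{bd}$ with $b\in\{0,1\}$ and $d\in\{0,1,\#\}$. The words $C_{bd}=c_{bd}\diamond^{L-1}$ are called *carriers*. For a word $w$ of bits, $\widehat w$ results from repeating each bit $L$ times.

There are eighteen *main rules*:
$$C_{bd}\,e\ \to\ e\,C_{bd}\quad(e\in\{0,1\}),\qquad\qquad C_{bd}\,\#\ \to\ \widehat b\,d .$$
Both sides of a main rule have length $i$. For each main rule $\rho=(\ell\to r)$, the alphabet has one more letter $a_\rho$. We put $A_\rho=a_\rho\diamond^{j-1}$ and add the *auxiliary rule* $A_\rho\to r$. This accounts for $4+6+18=28$ letters. Further letters, if any, occur in no rule.

A tree $t$ *obeys the rules at $p$* if, for every main rule $\rho=(\ell\to r)$, the following subtrees exist and are equal:
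$$t|p\ell\ =\ t|pA_\rho\ =\ t|pr .$$
The positions $p\ell$ and $pA_\rho$ have kinship $(i,j)$, and so do $pr$ and $pA_\rho$.

Let $\mathrm{Pre}(n)$ be the set of prefixes of the words $\widehat w$ with $|w|\le n$. A tree is *$n$-ready* if it obeys the rules at every $p\in\mathrm{Pre}(n)$. Readiness is inherited by $\{(i,j)\}$-instances. Applying the main rules step by step gives:
$$\text{if $t$ is $n$-ready, $|w|\le n$, and $t|C_{bd}\widehat w\#$ exists, then}\quad t|C_{bd}\widehat w\#=t|\widehat{wb}\,d.\tag{T}$$

**The Constraint.** For a variable $x$ and a nonempty word $p$ over $\Gamma$, we write $x.p$ for a new variable, and we put $x.\varepsilon=x$. Whenever we use $x.p$, we include the equation $x.p'=f(x.p'\lambda)_{\lambda\in\Gamma}$ for each proper prefix $p'$ of $p$. These equations say that the value of $x$ carries $f$ at those prefixes, and that $x.p$ denotes its subtree at $p$.

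The constraint $\phi_{\mathcal M}$ of a machine $\mathcal M$ is given in Figure 2. Its *main variables* are $y$, $z$, and $x_q$ for $q\in Q$. Roughly, $x_q$ collects the queues seen in state $q$, $y$ generates all words of the same lengths, and $z$ collects the equalities needed to process them.

| Name | Constraint | For |
|---|---|---|
| (Seed) | $z.u\ell=z.uA_\rho=z.ur$ and $x_{q_0}.\#u\ell=x_{q_0}.\#uA_\rho=x_{q_0}.\#ur$ | $u\in\mathrm{Pre}(1)$, main rules $\rho=(\ell\to r)$ |
| (Copy1) | $x_q\subseteq z$ | all $q$ |
| (Copy2) | $y\subseteq x_q$ | $q\ne q_h$ |
| (Read) | $x_{q'}\subseteq x_q.\widehat b$ | $q$ passes to $q'$ on reading $b$ |
| (Write) | $x_{q'}.C_{b\#}\subseteq x_q$ | $q$ writes $b$ and passes to $q'$ |
| (Rotate) | $y.C_{b\#}\subseteq y.\widehat e$ | bits $b,e$ |
| (Erase) | $z.C_{bd}\subseteq y.\widehat e$ | bits $b,d,e$ |
| (Test) | $x_{q_h}.\#\ell=f(\bar v)$ and $x_{q_h}.\#A_\rho=g(\bar v')$ | one main rule $\rho=(\ell\to r)$, fresh $\bar v,\bar v'$ |

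*Figure 2: The constraint of a queue machine.*

**Lemma 5.1.** *If $\mathcal M$ rejects, then $\phi_{\mathcal M}$ has no $\{(i,j)\}$-solution, even in infinite trees.*

*Proof.* Suppose that $\theta$ is such a solution. Say that a main variable $x$ *holds* $w$ if $\theta(x)|\widehat w\#$ exists and is 1-ready.

*Claim.* Let $n\ge1$. If $\theta(z)$ is $n$-ready and $y$ holds a word of length $n$, then $\theta(z)$ is $(n+1)$-ready.

By (Copy1) and (Copy2), $\theta(y)$ is $n$-ready. If $y$ holds a word $ew$ of length $n$, then $\theta(y)|C_{b\#}\widehat w\#$ is 1-ready by (Rotate) and heredity. By (T), $y$ holds $wb$, for either bit $b$. After $n$ such steps we find that $y$ holds every word of length $n$.

In the same way, (Erase) and (T) show that $\theta(z)|\widehat v d$ is 1-ready for all words $v$ of length $n$ and all bits $d$. Every element of $\mathrm{Pre}(n+1)\setminus\mathrm{Pre}(n)$ has the form $\widehat v d\,u$ with $u\in\mathrm{Pre}(1)$. This proves the claim.

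We now show by induction along the run that each configuration $(q,w)$ has two properties:

* $x_q$ holds $w$;
* if $q\ne q_h$, then $\theta(z)$ is $(|w|+1)$-ready.

At the start this is (Seed). A read step preserves both properties by (Read) and heredity. Consider a write step from $(q,w)$ to $(q',wb)$. By (Copy1), $\theta(x_{q'})$ is $(|w|+1)$-ready, so $x_{q'}$ holds $wb$ by (Write) and (T). If $q'\ne q_h$, then $y$ holds $wb$ by (Copy2), and the claim makes $\theta(z)$ $(|w|+2)$-ready.

Since $\mathcal M$ rejects, $x_{q_h}$ holds the empty word. So $\theta(x_{q_h})$ obeys the rules at $\#$, which contradicts (Test). ∎

**Normal Forms.** For the converse we read the main and auxiliary rules as a string rewriting system. It terminates, because each step lexicographically decreases the following triple: the number of letters $a_\rho$, the number of letters $c_{bd}$, and the number of pairs formed by a letter $c_{bd}$ and a later bit.

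Each left side begins with a letter $a_\rho$ or $c_{bd}$ and contains no other such letter. Different rules have different left sides, and left sides with the same first letter have the same length. So there are no overlaps, and every word $m$ has a unique normal form $\mathrm{nf}(m)$.

Call a word *unmarked* if the letter $\#$ does not occur in it. In particular, all carriers are unmarked. We need three facts about an irreducible word $m$.

* **(F1)** If $u\in\{0,1,\#\}^*$, then $um$ is irreducible. Indeed, no left side begins with one of these letters.
* **(F2)** $\mathrm{nf}(C_{bd}\,\widehat w\#m)=\widehat{wb}\,d\,m$. This follows from the main rules and (F1).
* **(F3)** If $m$ is unmarked and $C$ is a carrier, then $\mathrm{nf}(Cm)$ is a permutation of $Cm$. To see this, write $m=um'$, where $u$ is the longest prefix of bits. Then $Cm$ reduces to $uCm'$. This word is irreducible, because $m'$ begins with neither a bit nor $\#$.

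**Lemma 5.2.** *If $\mathcal M$ accepts, then $\phi_{\mathcal M}$ has a strong solution in finite trees.*

*Proof.* We first choose for each main variable $x$ a finite set $P_x$ of irreducible words, which will describe the inner nodes of its tree. We then show that these sets are closed under the inclusions, and finally build the trees.

*The sets.* Let $n$ be the greatest length of the queue in the run. Let $D$ be the set of proper prefixes of the words $u\ell$, $ur$ and $uA_\rho$, for $u\in\mathrm{Pre}(1)$ and main rules $\rho=(\ell\to r)$. The words of $D$ are irreducible. They are also unmarked, since $\#$ occurs in the sides of rules only as the last letter. The set $D$ contains all prefixes of the carriers and of $\widehat 0$ and $\widehat 1$.

The marked words are given by
$$\begin{aligned}M_{x_q}&=\{\widehat w\#m\mid (q,w)\text{ occurs in the run},\ m\in D\},\\ M_y&=\{\widehat w\#m\mid |w|\le n,\ m\in D\},\\ M_z&=\emptyset .\end{aligned}$$

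For the unmarked words we use a potential. Let the *cost* $\|m\|$ of a word count $|Q|+1$ for each bit and $1$ for every other letter. Let $\mathrm{rk}(x_q)$ be the number of consecutive write steps performed from $q$ on. It is less than $|Q|$. Put $\mathrm{rk}(y)=0$ and $\mathrm{rk}(z)=|Q|$, and define
$$U_x=\{\,m\mid m\text{ irreducible and unmarked},\ \|m\|+L\cdot\mathrm{rk}(x)\le B\,\}.$$
Choose $B$ so large that every $U_x$ contains $D$ and all words $\widehat w d\,m$ with $|w|\le n$, $d$ a bit and $m\in D$. The sets $P_x=M_x\cup U_x$ are finite.

*Closure.* Every inclusion in Figure 2 has the form $x'.\alpha\subseteq x.\beta$, where $\alpha$ is empty or a carrier, and $\beta$ is empty, $\widehat0$ or $\widehat1$. We claim that for irreducible $m$,
$$\beta m\in P_x\quad\text{implies}\quad \mathrm{nf}(\alpha m)\in P_{x'}.\tag{C}$$

Suppose first that $\beta m\in U_x$. By (F3), $\mathrm{nf}(\alpha m)$ is unmarked and has cost $\|\alpha\|+\|m\|$. So it suffices to check that
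$$\|\alpha\|+L\cdot\mathrm{rk}(x')\ \le\ \|\beta\|+L\cdot\mathrm{rk}(x).$$

* In (Read), (Rotate) and (Erase), the left side is at most $L+L|Q|=\|\beta\|$.
* In (Write), $\|\alpha\|=L$ and the rank drops by one.
* In (Copy1) and (Copy2), $\alpha$ is empty and the rank does not rise.

Suppose next that $\beta m\in M_x$. Then $m=\widehat w\#m_0$ with $m_0\in D$.

* (Copy1) does not arise, and (Copy2) follows from the choice of $n$.
* In (Read), $(q,bw)$ occurs in the run. Hence so does $(q',w)$.
* In (Write), $(q,w)$ occurs in the run. Hence so does $(q',wb)$, and (F2) applies.
* In (Rotate) and (Erase) we have $|w|<n$. By (F2), the results are $\widehat{wb}\#m_0\in M_y$ and $\widehat{wb}\,d\,m_0\in U_z$, respectively.

This proves (C).

*The trees.* Take a hole $h_m$ for each irreducible word $m$, and define
$$t_x(m)=\begin{cases}f\big(t_x(\mathrm{nf}(m\lambda))\big)_{\lambda\in\Gamma}&\text{if }m\in P_x,\\[2pt] h_m&\text{otherwise.}\end{cases}$$
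These trees are finite. Indeed, give each $a_\rho$ the weight $i-j+1$ and every other letter the weight 1. Rewriting preserves total weight, so the weight of $m$ strictly increases along each branch, while $P_x$ is finite.

Put $\theta(x)=t_x(\varepsilon)$. If all proper prefixes of $p$ lie in $P_x$, then $\theta(x)$ carries $f$ at these prefixes and $\theta(x)|p=t_x(\mathrm{nf}(p))$. This applies to every $x.p$ in Figure 2 outside (Test), because each $P_x$ contains $D$, and $P_{x_{q_0}}$ contains $\#D$. In particular (Seed) holds, since the paths it equates have the same normal form.

Consider an inclusion $x'.\alpha\subseteq x.\beta$. For irreducible $m$, the word $\beta m$ is irreducible by (F1), and it determines $m$. So we can define a substitution by $\sigma(h_{\beta m})=t_{x'}(\mathrm{nf}(\alpha m))$. We show that
$$\sigma\big(t_x(\beta m)\big)=t_{x'}\big(\mathrm{nf}(\alpha m)\big)$$
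for all irreducible $m$, by induction on the depth of $t_x(\beta m)$.

If $\beta m\notin P_x$, this is the definition of $\sigma$. Otherwise both trees have the root $f$, by (C). With $m'=\mathrm{nf}(m\lambda)$, their subtrees at $\lambda$ are $\sigma(t_x(\beta m'))$ and $t_{x'}(\mathrm{nf}(\alpha m'))$. These are equal by the induction hypothesis. Taking $m=\varepsilon$ shows that the inclusion holds strongly.

It remains to satisfy (Test). The run ends with a nonempty queue, so $\#\notin P_{x_{q_h}}$ and $\theta(x_{q_h})|\#$ is the hole $h_\#$. In $\theta(x_{q_h})$, substitute for this hole a finite tree that carries $f$ at all prefixes of $\ell$ and all proper prefixes of $A_\rho$, and $g$ at $A_\rho$. Such a tree exists because $\ell$ and $A_\rho$ begin with different letters.

Now (Test) holds. Elsewhere in Figure 2, $x_{q_h}$ occurs only on the left of inclusions, and these remain true by composition of substitutions. ∎

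**Theorem 5.3 (Undecidability).** *Let $\Sigma$ contain a symbol of arity at least 28 and one further symbol, and let $(i,j)\ne(1,1)$ be a kinship. In any of the three domains, let $R$ be a relation that contains the strong instance relation and is contained in $\subseteq_{\{(i,j)\}}$. Then it is undecidable whether a constraint has an $R$-solution in that domain.*

*Proof.* The constraint $\phi_{\mathcal M}$ is computable from $\mathcal M$. By Lemmas 5.1 and 5.2, the machines for which it has an $R$-solution include all accepting machines and no rejecting one. ∎

Over finite trees, the equations can be removed by ordinary unification. For the strong instance relation, Theorem 5.3 therefore contains the undecidability of semi-unification [8].

**Corollary 5.4 (Classification).** *For a signature as in Theorem 5.3 and each of the three domains, $K$-satisfiability is decidable if and only if $K\subseteq\{(1,1)\}$.*

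*Proof.* Combine Section 4 with Proposition 2.2 and Theorem 5.3. ∎

**Corollary 5.5 (Depth Two).** *For a signature as in Theorem 5.3 and any of the three domains, let $R$ be a transitive hereditary relation between the strong and the weak instance relation. If $R$ is exact on all trees of depth at most two, then $R$-satisfiability is undecidable.*

*Proof.* Let $s\mathrel R t$ and $t|rp=t|rq$, where $|p|=2$, $|q|=1$, and the first indices of $p$ and $q$ differ. Let $\tau$ be the tree of depth two that has the symbols of $t|r$ at the two proper prefixes of $p$, and holes elsewhere. Choose these holes distinct, except that those at $p$ and $q$ coincide.

Then $t|r$ is a strong instance of $\tau$. Heredity and transitivity give $s|r\mathrel R\tau$, and exactness gives $s|rp=s|rq$. So $R$ is contained in $\subseteq_{\{(2,1)\}}$, and Theorem 5.3 applies. ∎

**Corollary 5.6 (Binary Trees).** *Let $\Sigma$ contain a binary symbol and one further symbol. If $K$ contains all kinships of distance at most 15, then $K$-satisfiability is undecidable in each of the three domains.*

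*Proof.* Take $(i,j)=(2,1)$, enlarge $\Gamma$ to 32 letters, and read each letter as a binary path of length five. In the path equations and in (Test), use the binary symbol in place of $f$.

The positions $p\ell$ and $pr$ now have a kinship of distance at most 15 with $pA_\rho$. So readiness is inherited by $K$-instances, and the proof of Lemma 5.1 applies unchanged. In the solution of Lemma 5.2, replace each $f$ by the complete binary tree of depth five. This replacement commutes with substitution, so it yields a finite strong solution. ∎

## 6 Outlook

Weak subsumption can be strengthened so that $f(a\,b)$ is no longer an instance of $f(x\,x)$, at any position of a tree, without losing decidability. The algorithm only identifies variables that are equal in all solutions, so its conclusions remain valid when further constraints arrive. For signatures with two symbols, one of arity at least 28, this is the only decidable strengthening defined by kinship.

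Three questions remain open here. We have not determined the exact complexity of sibling satisfiability over finite trees. For a binary symbol with constants, as in function types, preserving all sharing up to distance 2 is decidable and up to distance 15 is not, and we do not know where the change occurs. Finally, instance relations may preserve a chosen list of path equations rather than whole kinships. Section 5 needs only finitely many such equations, and we do not know which finite lists keep satisfiability decidable.
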